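# Isolated singularities of s-lower regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subset of $\mathbb R^N$ is called s-lower regular when its indicator function is; for $s=1$ these are the prox-regular sets. We classify, up to homeomorphism, the germs of such sets at non-isolated points having a punctured neighborhood which is a topological manifold with possibly empty boundary. For $0<s<1$ the germs are exactly the half-spaces and the cones over disk bundles of real vector bundles over spheres. For $s=1$ they are exactly the half-spaces and the cones over trivial disk bundles over spheres. In particular, some subset of $\mathbb R^4$ is s-lower regular near a point for every $s<1$, without being locally homeomorphic there to any prox-regular subset of a Euclidean space.

**Keywords.** Lower regular function, prox-regular set, positive reach, Clarke tangent cone, isolated singularity, disk bundle

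## 1 Introduction

In 1959 H. Federer [6] introduced the sets of positive reach and characterized them, among the closed sets $S\subset\mathbb R^N$, by the inequality
$$\operatorname{dist}\big(y-x,T(S,x)\big)\le c|y-x|^2\qquad(x,y\in S),$$
where $T(S,x)$ is the tangent cone. He also noted that such a set is a $C^{1,1}$ submanifold as soon as it is a topological manifold without boundary; for proofs we refer to A. Lytchak [11, 12] and to A. Lieutier and M. Wintraecken [10]. J. Rataj and L. Zajíček [20] described the planar and the one-dimensional sets of positive reach, and found a $C^{1,1}$ regular part in every dimension. Lytchak [12] described the set near the points where the tangent cone has top dimension. In general dimension, these results leave aside the cusps, where the tangent cone has smaller dimension than the set.

In variational analysis the local form of positive reach is prox-regularity [18]. It means that the indicator function is primal lower nice in the sense of R.A. Poliquin [17]. Changing the exponent, I. Kecis and L. Thibault [8] studied the s-lower regular functions, which satisfy
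$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{1+s}$$
for the Clarke subgradients $x^*$ of $f$ at $x$. They proved a subdifferential characterization which is the same for all $s>0$, and they proposed to replace $t^s$ by a general modulus $\omega(t)$. The factor $1+\|x^*\|$ admits indicator functions of nonconvex sets, and these sets are our subject. Related classes are the subsmooth sets of D. Aussel, A. Daniilidis and L. Thibault [3] and the almost convex sets of [11].

A $C^{1,s}$ submanifold can be smoothed by a homeomorphism, so one might expect that lowering the exponent only costs smoothness. We therefore ask: *is every s-lower regular set locally homeomorphic to a prox-regular set?* The answer is no. We determine the difference at isolated singularities, that is, at non-isolated points having a punctured neighborhood which is a topological $d$-manifold with possibly empty boundary. For any modulus $\omega$, such a germ is a half-space or the cone over the disk bundle of a vector bundle over a sphere. Every vector bundle occurs when $\omega(t)/t\to\infty$ as $t\downarrow0$. When $\omega(t)=t$ the bundle can be taken trivial and, unless the tangent cone is a line, the set lies locally in a $d$-dimensional $C^{1,1}$ submanifold. To our knowledge these statements are new even for sets of positive reach.

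Section 2 collects the notation and the known theorems that we use. The examples and the classification are given in Section 3. The main observation there is that a trajectory of a field pointing into the relative interiors of the tangent cones meets, after its initial point, only points where the tangent cone is a linear subspace.

## 2 Preliminaries

The space $\mathbb R^N$ carries its Euclidean norm $|\cdot|$, $B(x,r)$ is an open ball, and $d_S$ is the distance function to $S$. Let $S$ be locally closed at $x\in S$. The *Clarke tangent cone* $T_x=T^C(S,x)$ consists of the vectors $u$ such that $d_S(x_n+t_nu)/t_n\to0$ whenever $S\ni x_n\to x$ and $t_n\downarrow0$. It is a closed convex cone. Its polar $N^C(S,x)$ is the Clarke subdifferential at $x$ of the indicator function, and is the closed convex hull of the limits of Fréchet normals at points tending to $x$ (see [21]).

A cone is called *linear* if it is a linear subspace, and $\operatorname{ri}$ denotes the relative interior. If $V$ is a convex cone, $u\in\operatorname{ri}V$ and $-u\in V$, then $V$ is linear.

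By a theorem of E. Michael [13, Theorem 3.1'''], a lower semicontinuous set-valued mapping from a metric space to $\mathbb R^N$ with nonempty convex values, closed or not, has a continuous selection. We use it in the following form.

**(S)** Let $z\mapsto V_z$ be lower semicontinuous and let $z\mapsto O_z$ have open graph. Suppose that both are convex-valued and that $V_z\cap O_z\ne\emptyset$ for all $z$. Then there is a continuous $X$ with $X(z)\in O_z\cap\operatorname{ri}V_z$ for all $z$.

We also need Nagumo's theorem (see [2, Chapter 4]).

**(N)** Let $G\subset\mathbb R^N$ be locally closed and let $X:G\to\mathbb R^N$ be continuous with $X(z)\in T^C(G,z)$. Then every point of $G$ is the initial point of a *trajectory*, that is, of a $C^1$ curve $\gamma$ in $G$ with $\gamma'=X(\gamma)$.

A *manifold* is a metrizable topological manifold with possibly empty boundary. For a compact space $L$, $\mathcal C(L)$ is the open cone over $L$, pointed at its vertex. The closed disk bundle of a real vector bundle $\xi$ is denoted by $D(\xi)$. For differential topology we refer to [7].

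A nonempty compact subset of a manifold is *cell-like* if it contracts to a point in each of its neighborhoods. This property does not depend on the embedding (see [9]). The following approximation theorem is used only in the last step of the proof of Theorem 3.1.

**(A)** Let $g:\Sigma\to\Sigma'$ be a proper surjection with cell-like fibers between $n$-manifolds without boundary, and let $\delta:\Sigma'\to\,]0,\infty[$ be continuous. Then there is a homotopy $(g_t)_{0\le t\le1}$ such that $g_1=g$, each $g_t$ with $t<1$ is a homeomorphism, and $\operatorname{dist}(g_t(y),g(y))<\delta(g(y))$ for all $y$ and $t$.

Approximation by homeomorphisms is classical for $n\le2$. It is due to L.C. Siebenmann [22] for $n\ge5$ and to F. Quinn [19] for $n=4$. For $n=3$ it follows from [1, 22] and the Poincaré conjecture [16]. Successive approximations are joined by small isotopies, by the local contractibility theorem [4, 5].

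## 3 s-Lower regular sets and their singularities

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ with $\omega(0)=0$.

**Definition 3.1.** A set $S\subset\mathbb R^N$ is *$\omega$-lower regular near* $a\in S$ if there are an open ball $\mathcal O$ centered at $a$ and a real $c>0$ such that $S\cap\mathcal O$ is closed in $\mathcal O$ and
$$\langle v,y-x\rangle\le c\,|v|\,|y-x|\,\omega(|y-x|)\qquad\text{for all }x,y\in S\cap\mathcal O,\ v\in N^C(S,x).\tag{3.1}$$
For $\omega(t)=t^s$ we say *s-lower regular*, and for $s=1$ *prox-regular*.

We say that $S$ has an *isolated singularity of dimension $d\ge1$* at $a$ if $a$ is not isolated in $S$ and some neighborhood of $a$ in $S$ becomes a $d$-manifold when $a$ is removed. Interior and boundary points of manifolds are included. $\square$

**Remark.** Since $N^C(S,x)$ is a cone, (3.1) is the $\omega(\cdot)$-lower regularity of the indicator function in the sense of [8]. It suffices to check it for Fréchet normals. Indeed, it then passes to their limits. These limits are therefore Fréchet normals themselves, and Fréchet normals form a closed convex cone. $\square$

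By polarity, (3.1) is equivalent to
$$\operatorname{dist}(y-x,T_x)\le c\,|y-x|\,\omega(|y-x|)\qquad\text{for all }x,y\in S\cap\mathcal O.\tag{3.2}$$
Hence $T_x$ contains every limit of quotients $(y_n-x)/t_n$ with $y_n\in S$ and $t_n\downarrow0$.

Moreover, $x\mapsto T_x$ is lower semicontinuous on $S\cap\mathcal O$. To see this, let $u\in T_x$, $S\ni x_n\to x$ and $t_n\downarrow0$. There are $u_n\to u$ with $x_n+t_nu_n\in S$, and (3.2) gives $\operatorname{dist}(u_n,T_{x_n})\to0$. By compactness we get, for fixed $x$ and uniformly over the unit vectors $u\in T_x$,
$$d_S(x+tu)=o(t)\ \text{ as }t\downarrow0,\qquad\operatorname{dist}(u,T_z)\to0\ \text{ as }S\ni z\to x.\tag{3.3}$$

We begin with the examples. A vector bundle is twisted around the origin, and its disks are made so thin that the twisting is compatible with (3.1).

**Proposition 3.1.** *Let $\xi$ be a real vector bundle over the sphere $\mathbb S^{k-1}$, $k\ge1$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a closed set $S$ in a Euclidean space which is $\omega$-lower regular near $0$ and such that $(S,0)$ is homeomorphic to $\mathcal C(D(\xi))$. If $\xi$ is trivial, $S$ can be chosen prox-regular near $0$.*

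*Proof.* Realize $\xi$ as a smooth subbundle of $\mathbb S^{k-1}\times\mathbb R^l$. For $x\in\mathbb R^k\setminus\{0\}$, let $\Pi(x)$ be the orthogonal projection onto the fiber over $x/|x|$. Then $\|\Pi'(x)\|\le C/|x|$ and $\|\Pi''(x)\|\le C/|x|^2$, where $C$ denotes constants depending only on $\Pi$.

For $r>0$ let $\tau(r)$ be the largest number in $]0,1]$ such that
$$t\le r\,\omega(t)\qquad\text{for all }t\in[0,\tau(r)].\tag{3.4}$$
The function $\tau$ is nondecreasing. Put
$$\phi(r):=\int_0^r(r-u)\,\tau(u/2)\,du,\qquad w(x):=\phi(|x|).$$
Then $\nabla w$ is $1$-Lipschitz, and $0<\phi(r)\le r^2\tau(r/2)/2$ for $r>0$. The closed set
$$S:=\{0\}\cup\{(x,y)\in\mathbb R^k\times\mathbb R^l:\ x\ne0,\ \Pi(x)y=y,\ |y|\le w(x)\}$$
is homeomorphic to $\mathcal C(D(\xi))$.

Let $z=(x,y)$ and $z'=(x',y')$ belong to $S\cap B(0,1/4)$, and let $v$ be a Fréchet normal at $z$. Put $h:=x'-x$, $r:=|x|$ and $\delta:=|z'-z|$. Since $\omega(t)/t$ is bounded away from zero on $]0,1]$, terms of order $|v|\delta^2$ are admissible in (3.1).

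If $z=0$, then $v$ is orthogonal to $\mathbb R^k\times\{0\}\subset S$, so $\langle v,z'\rangle\le|v||y'|\le|v|\delta^2/2$.

If $z\ne0$, then near $z$ the set $S$ is a $C^1$ submanifold with boundary. Consequently, for all $(h_1,h_2)\in\mathbb R^k\times\mathbb R^l$,
$$\langle v,(h_1,h_2)\rangle=\big\langle\nu,\ h_2-(\Pi'(x)h_1)y\big\rangle+\mu\Big(\Big\langle\frac y{|y|},h_2\Big\rangle-\langle\nabla w(x),h_1\rangle\Big),$$
where $\nu\in\ker\Pi(x)$, $\mu\ge0$, and the second term is absent unless $|y|=w(x)$. Since $\nu\perp y$, we have $|\nu|\le|v|$ and $\mu\le|v|$. Evaluated at $z'-z$, the second term is at most
$$\mu\big(w(x')-w(x)-\langle\nabla w(x),h\rangle\big)\le|v|\delta^2/2,$$
and the first term equals $I:=\langle\nu,\ y'-(\Pi'(x)h)y\rangle$.

If $|h|\ge r/2$, then $|y'|$ and $|(\Pi'(x)h)y|$ are both at most $C|h|^2$. If $|h|<r/2$, we use $y'=\Pi(x')y'$ and $\Pi(x)\nu=0$ to write
$$I=\big\langle\nu,\ \big(\Pi(x')-\Pi(x)-\Pi'(x)h\big)y'+(\Pi'(x)h)(y'-y)\big\rangle\le C|v|\Big(|h|^2+|h|\,\frac{|y'-y|}r\Big).$$
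In this case $|y'-y|\le2\phi(2r)\le\tau(r)$, so (3.4) yields $|y'-y|/r\le\omega(|y'-y|)\le\omega(\delta)$. This proves (3.1).

For a trivial bundle take $\Pi=\mathrm{Id}$ and $w(x)=|x|^2/2$. Then $\nu=0$, and only the terms of order $|v|\delta^2$ remain. $\square$

To show that there are no other singularities we need three lemmas. In all of them $S$ is $\omega$-lower regular near $a$, with $\mathcal O$ and $c$ as in Definition 3.1. The first follows Michael's argument for paraconvex sets [14].

**Lemma 3.1.** *There is a continuous mapping $R$ from a neighborhood of $a$ in $\mathbb R^N$ into $S$ such that $|R(x)-x|\le4d_S(x)$.*

*Proof.* Choose $r>0$ with $B(a,10r)\subset\mathcal O$ and $c\,\omega(8r)\le1/16$. A partition of unity on $B(a,r)\setminus S$ gives a continuous mapping $R_1(x)=\sum_i\lambda_i(x)y_i$, where $y_i\in S$ and $|y_i-x|<2d_S(x)$ whenever $\lambda_i(x)>0$. We extend it continuously by $R_1(x)=x$ on $S\cap B(a,r)$.

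Fix $x\notin S$ and put $\delta:=d_S(x)$. Let $y$ be a nearest point of $S$ to $R_1(x)$, and let $v:=R_1(x)-y\in N^C(S,y)$. Then $|v|\le4\delta$, and $|y_i-y|\le8\delta$ whenever $\lambda_i(x)>0$. By (3.1),
$$|v|^2=\sum_i\lambda_i(x)\langle v,y_i-y\rangle\le|v|\,\delta/2.$$
Thus $d_S(R_1(x))\le d_S(x)/2$ and $|R_1(x)-x|\le2d_S(x)$. The iterates of $R_1$ therefore converge uniformly on $B(a,r/5)$, and their limit is the required mapping. $\square$

For sets of positive reach which are manifolds without boundary, the next lemma is known; see [10, 11, 12].

**Lemma 3.2.** *Let $W$ be a relatively open subset of $S\cap\mathcal O$ which is a $d$-manifold, $d\ge1$, and let $M:=W\setminus\partial W$. A point $z\in W$ belongs to $M$ if and only if $T_z$ is linear. Further, $M$ is a $C^1$ submanifold of $\mathbb R^N$ whose tangent spaces are the cones $T_z$.*

*Proof.* We may assume $z=0$. The set $S$ is $\omega$-lower regular near this point, so Lemma 3.1 provides a mapping $R$ near $0$.

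Suppose that $T_0$ is linear of dimension $j$, and let $P$ be the orthogonal projection onto it. By (3.2) and (3.3), $|Py-y|=o(|y|)$ for $y\in S$ and $|R(u)-u|=o(|u|)$ for $u\in T_0$. So, for a small neighborhood $U$ of $0$ in $W$ and a smaller ball $E\subset T_0$, we have maps of pairs
$$(E,E\setminus\{0\})\xrightarrow{\ R\ }(U,U\setminus\{0\})\xrightarrow{\ P\ }(T_0,T_0\setminus\{0\}).$$
Their composition is linearly homotopic to the inclusion. Hence $H_j(U,U\setminus\{0\})\ne0$, which forces $0\in M$ and $j=d$.

Suppose that $T_0$ is not linear. Take a unit vector $e\in\operatorname{ri}T_0$, so that $-e\notin T_0$. For small $y\in S\setminus\{0\}$ and $t\in[0,1]$, the point $p_t:=(1-t)y+t|y|e$ has norm comparable to $|y|$. It lies within $o(|y|)$ of $T_0$, hence also of $S$. The homotopy $R(p_t)$ therefore avoids $0$. It ends with the map $y\mapsto R(|y|e)$, which factors through an interval. So every punctured neighborhood of $0$ in $W$ contains a smaller one whose inclusion is null-homotopic. This is impossible at an interior point of a manifold, and thus $0\in\partial W$.

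On $M$ the spaces $T_z$ have dimension $d$ and are lower semicontinuous in $z$, hence continuous. By (3.2), the orthogonal projection onto $T_{z_0}$ is bi-Lipschitz on a neighborhood of $z_0$ in $M$. Its image is open by invariance of domain. So $M$ is locally the graph of a Lipschitz mapping on an open subset of $T_{z_0}$. By (3.2) again, this mapping is differentiable and the graph of its derivative at the point corresponding to $z$ is $T_z$. It is therefore $C^1$. $\square$

Let $G$ be relatively open in $S\cap\mathcal O$. A continuous field $X:G\to\mathbb R^N$ is called *inward* if $X(z)\in T_z$ for all $z$, and $-X(z)\notin T_z$ whenever $T_z$ is not linear. Every continuous selection of $\operatorname{ri}T_z$ is inward.

**Lemma 3.3.** *If $\gamma:[t_0,t_1]\to G$ is a trajectory of an inward field, then $T_{\gamma(t)}$ is linear for all $t\in\,]t_0,t_1]$.*

*Proof.* The vector $-X(\gamma(t))$ is the limit of $(\gamma(t-\delta)-\gamma(t))/\delta$ as $\delta\downarrow0$. By (3.2) it belongs to $T_{\gamma(t)}$. $\square$

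The first theorem describes the isolated singularities for an arbitrary modulus. In its proof we recognize a vector bundle by contracting along a flow, as in the classical recognition of Euclidean space (see [15]).

**Theorem 3.1.** *Let $\omega$ be a modulus. Let $S\subset\mathbb R^N$ be $\omega$-lower regular near $a$, with an isolated singularity of dimension $d$ at $a$.*

*(a) If $T_a$ is not linear, then a neighborhood of $a$ in $S$ is homeomorphic to a closed half-space of $\mathbb R^d$, with $a$ on the boundary.*

*(b) If $T_a$ is linear of dimension $k$, then $1\le k\le d$. There is a real vector bundle $\xi_0$ of rank $d-k$ over $\mathbb S^{k-1}$ such that a neighborhood of $a$ in $S$ is homeomorphic to $\mathcal C(D(\xi_0))$, with $a$ at the vertex.*

*Proof.* Take $a=0$. Since $0$ is not isolated in $S$, we have $T_0\ne\{0\}$. Below, $\varepsilon>0$ is small.

**Step I. A proper projection.** In case (b), let $\pi$ be the orthogonal projection onto $T_0$, and put $\Omega:=\{b\in T_0:0<|b|<\varepsilon\}$ and $\theta:=0$.

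In case (a), put $\pi(z):=|z|$ and $\Omega:=\,]0,\varepsilon[$. Choose by (S) a continuous selection $X_0$ of $\operatorname{ri}T_z$ near $0$. Then $-X_0(0)\notin T_0$, and we set $e:=X_0(0)/|X_0(0)|$. Fix $\theta<1$ such that $|u-e|<2\theta$ for all unit vectors $u\in T_0$.

In both cases let
$$W:=\{z\in S:\ |z|<2\varepsilon,\ \pi(z)\in\Omega\}.$$
By (3.2) we have $\frac34|z|\le|\pi(z)|\le|z|$ for $z\in S$ with $|z|\le2\varepsilon$. Hence $W\cup\{0\}$ is a neighborhood of $0$ in $S$, the set $W$ is a $d$-manifold, and $\pi:W\to\Omega$ is proper. Put $M:=W\setminus\partial W$.

**Step II. The vertical cones.** For $z\in W$ let $Q_z$ be the orthogonal projection onto $(\ker\pi'(z))^\perp$. This subspace is $T_0$ in case (b) and $\mathbb Rz$ in case (a). Put $V_z:=T_z\cap\ker Q_z$.

Fix $\eta>0$ with $6\eta<1-\theta^2$. For small $\varepsilon$, all $z,z'\in W$ and all $h\in\operatorname{ran}Q_z$,
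$$\operatorname{dist}(z'-z,T_z)\le\eta|z'-z|,\qquad\operatorname{dist}(h,T_z)\le\eta|h|.\tag{3.5}$$
The first inequality follows from (3.2). In case (b) the second follows from (3.3). In case (a) it follows from (3.2) for $h=-z$. For $h=z$ it follows from (3.3), since $z/|z|$ is close to a unit vector of $T_0$.

Given $h_1\in\operatorname{ran}Q_z$, choose successively $u_i\in T_z$ with $|u_i-h_i|\le\eta|h_i|$, and put $h_{i+1}:=h_i-Q_zu_i$. The sum $u:=\sum u_i$ belongs to $T_z$ and satisfies $Q_zu=h_1$ and $|u-h_1|\le2\eta|h_1|$. Thus $Q_z(T_z)=\operatorname{ran}Q_z$. Taking $h_1=-Q_zw$ for $w\in T_z$, we obtain $w+u\in V_z$ and
$$\operatorname{dist}(w-Q_zw,V_z)\le2\eta|Q_zw|\qquad\text{for all }w\in T_z.\tag{3.6}$$
We draw three consequences.

1. By (3.6), the lower semicontinuity of $T_z$ implies that of $V_z$.

2. If $V_z$ is linear, so is $T_z$. Indeed, with $w$ and $u$ as above, $-w=u-(w+u)\in T_z$. Hence every continuous selection of $\operatorname{ri}V_z$ is inward.

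3. Let $\kappa:=(1-\theta^2)/4$. Let $z'\ne z$ be in $W$, put $n:=(z'-z)/|z'-z|$, and suppose that $|Q_zn|\le\theta$. By (3.5) and (3.6), some $u_0\in V_z$ lies within $3\eta$ of $n-Q_zn$. Then $u:=u_0/2$ satisfies
$$u\in V_z,\qquad|u|<1,\qquad\langle u,n\rangle>\kappa.\tag{3.7}$$

The restriction of $\pi$ to $M$ is a $C^1$ submersion with vertical bundle $V$. In particular $k\le d$ in case (b).

We next give $M$ a $C^\infty$ structure, compatible with its $C^1$ structure, in which $\pi$ is smooth. Start with any compatible one, a smooth metric, and a smooth subbundle $H\subset TM$ complementary to $V$. The map $(z,v)\mapsto(z,\pi(\exp_zv))$ is a $C^1$ diffeomorphism from a neighborhood of the zero section of $H$ onto a neighborhood of the graph of $\pi|_M$. So a smooth map close enough to $\pi|_M$ in the strong $C^1$ topology can be written $\pi\circ\psi$, with $\psi$ so close to the identity that it is a $C^1$ diffeomorphism of $M$. Transporting the smooth structure by $\psi$ makes $\pi|_M$ smooth.

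**Step III. Contraction onto a section.** Let $\Omega'\subset\Omega$ be open, let $W':=W\cap\pi^{-1}(\Omega')$, and let $\sigma:\Omega'\to M$ be a smooth section of $\pi$. On $W'\setminus\sigma(\Omega')$ put
$$\rho(z):=|\sigma(\pi(z))-z|,\qquad n(z):=\frac{\sigma(\pi(z))-z}{\rho(z)}.$$
Assume that $|Q_zn(z)|\le\theta$ everywhere; this is automatic in case (b). Let $\xi:=\sigma^*V$.

*We claim that there is a continuous map $q:D(\xi)\to W'$, commuting with the projections to $\Omega'$, which sends the open disk bundle homeomorphically onto $M\cap W'$ and the sphere bundle onto $\partial W'$.*

If $\xi$ has rank $0$, then (3.7) shows that $M\cap W'=\sigma(\Omega')$. By density $W'=\sigma(\Omega')$, and the claim holds. Suppose now that the rank is positive.

Let $\Delta\subset M\cap W'$ be a closed tubular neighborhood of $\sigma(\Omega')$, smoothly identified with $D(\xi)$ over $\Omega'$. Let $\Sigma$ be its boundary, and let $Z$ be the complement in $W'$ of its interior. The inclusion of $M$ in $\mathbb R^N$ is $C^1$, so the angle between $n(z)$ and the radial direction of $\Delta$ pointing to the section tends to $0$ near the section. Choosing $\Delta$ thin enough, we thus have at each $z\in\Sigma$ a vector satisfying (3.7), with $n=n(z)$, which points strictly into $\Delta$.

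The inequalities in (3.7), and this additional requirement on the closed set $\Sigma$, define a convex-valued mapping with open graph. By (S) there is a continuous field $X$ on $W'\setminus\sigma(\Omega')$ with
$$X(z)\in\operatorname{ri}V_z,\qquad|X(z)|<1,\qquad\langle X(z),n(z)\rangle>\kappa,$$
which points strictly into $\Delta$ along $\Sigma$. Over $M$ these conditions are open in the vector bundle $V$. So we may assume that $X$ is smooth there, by an approximation whose error tends to $0$ at $\partial W'$.

Along a trajectory of $X$, the map $\pi$ is constant and $\rho'<-\kappa$. Trajectories are $1$-Lipschitz and the fibers of $\pi$ are compact. By Lemmas 3.2 and 3.3, no trajectory can arrive at a point of $\partial W'$. Hence the trajectory from any point of $Z\cap M$ reaches $\Sigma$ in finite time, and it meets $\Sigma$ only once.

For $y\in\Sigma$, let $\gamma_y:\,]-\ell(y),0]\to M$ be the maximal backward trajectory in $M$ with $\gamma_y(0)=y$. It stays in $Z$. Since $\rho$ is bounded, $\ell(y)<\infty$. So $\gamma_y$ has a limit $g(y)=:\gamma_y(-\ell(y))$, which lies in $\partial W'$ by maximality. The flow identifies $\{(y,t):y\in\Sigma,\ -\ell(y)<t\le0\}$ homeomorphically with $Z\cap M$.

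The function $\ell$ is lower semicontinuous, because the domain of a smooth flow is open. Suppose that $y_i\to y$ and $\ell(y_i)\ge\ell(y)+\delta$ for some $\delta>0$. By the Arzelà–Ascoli theorem, a subsequence of $(\gamma_{y_i})$ converges uniformly on $[-\ell(y)-\delta,0]$ to a trajectory of $X$ in $Z$. This trajectory extends $\gamma_y$, so it passes through $g(y)\in\partial W'$ after its initial time. That contradicts Lemma 3.3. Hence $\ell$ is continuous.

As the curves $\gamma_y$ are $1$-Lipschitz, it follows that
$$q(y,t):=\gamma_y(-t\,\ell(y))$$
is continuous on $\Sigma\times[0,1]$. Extend $q$ by the identity on $\Delta$, and identify $\Delta\cup(\Sigma\times[0,1])$ with $D(\xi)$. The map $q$ commutes with the projections, so it is proper. Its image is closed and contains the dense set $M\cap W'$. The claim follows.

**Step IV. Existence of a section over $\Omega$.** Consider case (b). By (S), (N) and Lemma 3.3, applied to a selection of $\operatorname{ri}V_z$, every nonempty fiber of $\pi:W\to\Omega$ meets $M$. So $\pi(W)=\pi(M)$ is both closed and open in $\Omega$. By (3.3) it meets every component of $\Omega$, and hence it equals $\Omega$.

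Local smooth sections therefore exist everywhere. By Step III, $\pi:M\to\Omega$ is a locally trivial bundle with fiber $\mathbb R^{d-k}$. It thus has a continuous section [23, §12], which can be smoothed because $\pi|_M$ is a smooth submersion.

In case (a), take a trajectory $\gamma$ of $X_0$ with $\gamma(0)=0$. For small $t>0$ the function $|\gamma(t)|$ is strictly increasing, and $\gamma(t)\in M$ by Lemmas 3.2 and 3.3. After decreasing $\varepsilon$ and smoothing, we obtain a smooth section $\sigma$ with $\sigma(b)/b\to e$ as $b\downarrow0$. Since $|\sigma(|z|)|=|z|$, we have
$$|Q_zn(z)|=\frac12\Big|\frac{\sigma(|z|)}{|z|}-\frac z{|z|}\Big|.$$
By (3.2) and the choice of $\theta$, this is at most $\theta$ for small $\varepsilon$.

In both cases Step III now applies with $\Omega'=\Omega$.

**Step V. Conclusion.** If $\xi$ has rank $0$, the map $q$ is already a homeomorphism. Otherwise, let $O\subset W$ be open. Then $O$ and $q^{-1}(O)$ are manifolds whose interiors correspond homeomorphically under $q$. A manifold is homotopy equivalent to its interior through the inclusion, so $q:q^{-1}(O)\to O$ is a homotopy equivalence. Taking for $O$ small contractible neighborhoods of a point, and using properness, we see that the fibers of $q$ are cell-like. In particular $g:\Sigma\to\partial W$ satisfies the assumptions of (A).

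Choose $(g_t)$ by (A) so that
$$|\pi(g_t(y))-\pi(y)|\le\tfrac12\min\{|\pi(y)|,\ \varepsilon-|\pi(y)|\}.\tag{3.8}$$
This makes the homotopy proper. Define $\Phi:\Sigma\times[0,1]\to Z$ by
$$\Phi(y,t):=q\big(g_t^{-1}(g_0(y)),\,t\big)\quad(t<1),\qquad\Phi(y,1):=g_0(y).$$
The map $\Phi$ is bijective, and it is continuous for $t<1$. If $y_i\to y$ and $t_i\to1$ with $t_i<1$, the points $g_{t_i}^{-1}(g_0(y_i))$ stay in a compact set, and each of their cluster points $y'$ satisfies $g(y')=g_0(y)$. So $\Phi$ is continuous at $t=1$ as well. It is proper by (3.8), hence a homeomorphism.

Since $\Phi(y,0)=y$, it extends by the identity on $\Delta$ to a homeomorphism $D(\xi)\to W$. By (3.8) this homeomorphism changes $|\pi|$ by at most a factor $3$. It therefore remains a homeomorphism when a point is added over $0$ on both sides.

In case (b), $\Omega$ is $\mathbb S^{k-1}\times\,]0,\varepsilon[$ and $\xi$ is the pullback of a bundle $\xi_0$ over $\mathbb S^{k-1}$. This gives $W\cup\{0\}\cong\mathcal C(D(\xi_0))$. In case (a), $\xi$ is trivial of rank $d-1$, and $W\cup\{0\}$ is the cone over a $(d-1)$-disk, that is, a half-space. $\square$

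The second theorem shows that no twisting is possible for the linear modulus.

**Theorem 3.2.** *Let $S\subset\mathbb R^N$ be prox-regular near $a$, with an isolated singularity of dimension $d$ at $a$.*

*(a) If $T_a$ is not a line, then a neighborhood of $a$ in $S$ is contained in a $d$-dimensional $C^{1,1}$ submanifold of $\mathbb R^N$.*

*(b) If $T_a$ is linear, the bundle $\xi_0$ in Theorem 3.1(b) can be taken trivial.*

*Proof.* Take $a=0$. Let $M$ be the manifold interior of a small punctured neighborhood of $0$ in $S$. For $z\in M$ let $P_z$ be the orthogonal projection onto $T_z$.

**Step I. Variation along curves.** Fix $x\in M$ and a unit vector $u\in T_x$. Let $y\in M$ be close to $x$, and put $\delta:=|y-x|$. By Lemma 3.2 there is $x'\in M$ with $P_x(x'-x)=\delta u$ and $|x'-x|\le2\delta$. By (3.2), $|x'-x-\delta u|\le4c\delta^2$. Since $T_y$ is linear,
$$\delta\operatorname{dist}(u,T_y)\le4c\delta^2+\operatorname{dist}(x'-y,T_y)+\operatorname{dist}(x-y,T_y)\le14c\delta^2.$$
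The spaces $T_x$ and $T_y$ have equal dimensions, so $\|P_y-P_x\|\le14c|y-x|$ for $y$ close to $x$. Consequently, along a $C^1$ curve in $M$, the projection $P_z$ changes by at most $14c$ times the length.

**Step II. Short curves in $M$.** Let $x\ne y$ be points of $M$ close to $0$, with $|x-y|<|y|$. The set $G:=\{z\in S:0<|z-y|<|y|\}$ contains $x$ but not $0$. By (3.2) and (S), there is a continuous field $X$ on $G$ with
$$X(z)\in\operatorname{ri}T_z,\qquad|X(z)|<1,\qquad\langle X(z),y-z\rangle>\tfrac12|y-z|.$$
Along a maximal trajectory starting at $x$, the distance to $y$ decreases at a rate greater than $1/2$. By (N), the trajectory converges to $y$, and its length is at most $2|x-y|$. It lies in $M$ by Lemmas 3.2 and 3.3. Step I yields
$$\|P_x-P_y\|\le28c|x-y|\qquad\text{whenever }|x-y|<\max\{|x|,|y|\}.\tag{3.9}$$
This applies in particular when the angle between $x$ and $y$ is less than $\pi/3$.

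**Step III. Going around the singularity.** Suppose that $T_0$ is not a line. Any two unit vectors of $T_0$ are then joined in $T_0$ by an arc of a great circle of length at most $\pi$. For opposite vectors, one uses a vector of $T_0$ outside their line.

Let $x,y\in M$ be close to $0$, with $|x|\le|y|\le|x-y|$. By (3.2), the directions of $x$ and $y$ are close to unit vectors $u_0$ and $u_4$ of $T_0$. Divide an arc between them into four equal parts by $u_1,u_2,u_3$. By (3.3) and the density of $M$, there are $z_i\in M$ within $o(|y|)$ of $|y|u_i$ for $i=1,2,3$.

Consecutive points of the chain $x,z_1,z_2,z_3,y$ make angles less than $\pi/3$ and are at distance at most $3|y|$. By (3.9), $\|P_x-P_y\|\le336c|x-y|$.

Thus $z\mapsto P_z$ is Lipschitz on $M$ near $0$. It extends to a Lipschitz field of rank $d$ projections on a compact neighborhood $K$ of $0$ in $S$. By (3.2) and continuity,
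$$|(\mathrm{Id}-P_x)(y-x)|\le c|y-x|^2\qquad\text{for all }x,y\in K.\tag{3.10}$$

Let $P_*$ be the value of the extension at $0$, and let $F:=\operatorname{ran}P_*$. For $K$ small, (3.10) shows that $K$ is the graph of a Lipschitz mapping $\varphi:P_*(K)\to F^\perp$. For $x\in K$ and $p=P_*x$, the space $\operatorname{ran}P_x$ is the graph of a linear mapping $L_p:F\to F^\perp$. The mapping $p\mapsto L_p$ is Lipschitz, and (3.10) gives
$$|\varphi(p')-\varphi(p)-L_p(p'-p)|\le C|p'-p|^2$$
for some constant $C$. By Whitney's extension theorem [24, Chapter VI], $\varphi$ extends to a $C^{1,1}$ mapping on $F$. This proves (a).

**Step IV. Triviality of the bundle.** Let $T_0$ be linear of dimension $k$. If $k=1$, every bundle over $\mathbb S^0$ is trivial. If $k\ge2$, Step III applies, and (3.10) gives $T_0\subset F$.

For $z\in M$ close to $0$, the projection $P_*$ is injective on $T_z$. It maps $V_z=T_z\cap T_0^\perp$ into $F\cap T_0^\perp$, and both spaces have dimension $d-k$. So $P_*$ trivializes the bundle $\xi=\sigma^*V$ from the proof of Theorem 3.1. This proves (b). $\square$

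We can now answer the question raised in the introduction.

**Corollary 3.1.** *(a) There is a closed set $S\subset\mathbb R^4$ which is s-lower regular near $0$ for every $s\in\,]0,1[$, and such that $(S,0)$ is not locally homeomorphic to $(A,a)$ for any subset $A$ of a Euclidean space which is prox-regular near $a$.*

*(b) Up to local homeomorphism, prox-regular subsets of Euclidean spaces have exactly $d+1$ isolated singularities of dimension $d$. They are the half-space and the cones $\mathcal C(\mathbb S^{k-1}\times\mathbb B^{d-k})$ for $1\le k\le d$, where $\mathbb B^m$ is the closed $m$-disk.*

*(c) Let $0<s<1$. The isolated singularities of dimension $d$ of s-lower regular subsets of Euclidean spaces are exactly the half-space and the cones $\mathcal C(D(\xi))$, where $\xi$ has rank $d-k$ over $\mathbb S^{k-1}$ and $1\le k\le d$. For $d\le2$ this is the list in (b). For $d=3$ there is exactly one additional type, and for $d=5$ there are infinitely many.*

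*Proof.* (a) Apply Proposition 3.1 to the Möbius line bundle in $\mathbb S^1\times\mathbb R^2$ and to $\omega(t)=t\log(e+1/t)$. In complex notation the set is
$$S=\{(x,y)\in\mathbb C^2:\ y^2\in[0,\infty[\,\cdot\,x,\ \ |y|\le w(x)\}.$$
It is s-lower regular near $0$ for all $s\in\,]0,1[$, and it is a cone over a Möbius band.

Suppose that $(S,0)$ is locally homeomorphic to a prox-regular germ $(A,a)$. Then $a$ has arbitrarily small punctured neighborhoods which are connected nonorientable $3$-manifolds. If $T^C(A,a)$ were a line $\mathbb Ru$, then by (3.2) and (3.3) the function $\langle\cdot-a,u\rangle$ would take both signs on them without vanishing. So Theorem 3.2(a) applies, and these punctured neighborhoods embed in $\mathbb R^3$. This is impossible.

(b) and (c) The two lists follow from Theorems 3.1 and 3.2 and from Proposition 3.1. The local homology at the vertex vanishes for the half-space. For $\mathcal C(D(\xi))$ it is $\mathbb Z$ in degree $k$ and zero otherwise. So $k$ is a topological invariant, and the $d+1$ types in (b) are distinct.

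For $d\le2$ all the bundles involved are trivial. For $d=3$ the Möbius bundle is the only nontrivial one, and it gives a new type by (a).

For $d=5$ take the plane bundles $\xi_n$ over $\mathbb S^2$ with Euler number $n\ge0$. A homeomorphism of germs preserves the manifold boundary of the punctured neighborhood. Together with the vertex, this boundary is the cone over the circle bundle of $\xi_n$. Its local homology in degree $2$ is the first homology group of that circle bundle, namely $\mathbb Z/n\mathbb Z$. These germs are therefore pairwise distinct. $\square$

**Remark.** Theorem 3.2(a) and Corollary 3.1(a) do not use the approximation theorem (A). By Corollary 3.1(c), the list of isolated singularities is the same for all $s\in\,]0,1[$. We do not know whether the topological types of arbitrary s-lower regular sets are also independent of $s$ in this range. $\square$
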